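# Optimal Confidence for Finite Sums via a Verified Interpolation of SAGA and Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to absolute constants, how many component gradients are needed to minimize a smooth, strongly convex sum of $n$ functions to accuracy $\epsilon$ with probability $1-\delta$. For condition number $\kappa\ge n$ the answer is

$$\min\Big\{\sqrt{n\kappa}\,\log\tfrac1\epsilon+\big(n^2\kappa\,\log^2\tfrac1\epsilon\,\log\tfrac1\delta\big)^{1/3},\ \ n\sqrt\kappa\,\log\tfrac1\epsilon\Big\}.$$

We also give the answer for well conditioned problems. The known randomized and deterministic complexities are thus the two ends of one curve, joined by a cube root of $\log(1/\delta)$. The lower bound holds for all randomized methods. The upper bound is attained by a method that alternates SAGA-type steps with full passes, and uses the full passes to verify its progress. We also show that the interpolation cannot be left to a coin. Every method that draws its minibatches independently from a fixed distribution is suboptimal by a factor of order $(n/\log n)^{1/3}$ at some confidence level.

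## 1 Introduction

Training a supervised model by empirical risk minimization amounts to solving

$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x). \tag{1}$$

We assume that each $f_i$ is convex and $L$-smooth, and that $f$ is $\mu$-strongly convex with minimizer $x^*$ and minimum $f^*$. Let $\kappa=L/\mu$. A *query* $(i,x)$ returns $f_i(x)$ and $\nabla f_i(x)$. Given a starting point $x^0$, we call $x$ *$\epsilon$-accurate* if $f(x)-f^*\le\epsilon(f(x^0)-f^*)$. With $\delta$ denoting the allowed probability of failure, we write

$$E=\log(1/\epsilon),\qquad D=\log(1/\delta).$$

The letters $c,C$ denote positive absolute constants that may change from line to line.

**Variance-reduced methods.** SAGA [2] and SVRG [3] solve (1) with $O((n+\kappa)E)$ queries, and acceleration improves this to $O((n+\sqrt{n\kappa})E)$ [5, 6]. These guarantees hold in expectation. Accelerated gradient descent (AGD) never fails, but uses $O(n\sqrt\kappa E)$ queries [9]. Woodworth and Srebro [7] showed that, for large $\kappa$ and small $\epsilon$, the last two bounds are optimal for randomized and deterministic methods respectively.

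Bibi, Sailanbayev, Ghanem, Gower and Richtárik [1] asked whether mixing SAGA with gradient descent (GD) can beat both. Their method SAGD, an instance of JacSketch [4], takes a full or minibatch step with probability $q$ and a SAGA step otherwise. They optimized its expected total complexity over $q$ and the minibatch size $\tau$, and found a small strict gain. Hannah et al. [8] showed that full passes can gain a factor $\log(n/\kappa)$ when $\kappa\ll n$.

Much less is known about individual runs. Markov's inequality gives the bound $O((n+\sqrt{n\kappa})(E+D))$. A recent direct high-probability analysis of SAG and SAGA gives a bound of order $n\kappa E$ times a logarithmic factor that includes $D$ [10]. To our knowledge, the best previous bound for $\kappa\ge n$ is the smaller of the Markov bound and the AGD bound, and no matching dependence on $\delta$ was known.

**Contributions.** We show that the way stochastic steps are mixed with full passes has a polynomial effect on complexity once reliability is taken into account.

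- We find the optimal total complexity as a function of $n,\kappa,\epsilon$ and $\delta$, with no logarithmic gap (Theorem 1).
- We show that no fixed sampling attains it, whatever the update rule. This includes every pair $(q,\tau)$ in SAGD (Theorem 2).
- We give a method that attains it (Theorem 3). Its random choices affect its running time but never its correctness.
- We remove the need to know $\delta$, and extend the result to problems without strong convexity (Theorem 4).

## 2 Interpolation of randomized and deterministic complexity

Let $N^*(n,\kappa,\epsilon,\delta)$ be the least $N$ for which some randomized method makes at most $N$ queries and returns an $\epsilon$-accurate point with probability at least $1-\delta$, on every instance of (1) in every dimension. The method may choose its indices and points in any adaptive way. For $\delta=0$ we set $D=\infty$.

**Theorem 1.** *Let $n\ge2$, $\kappa\ge2$, $0<\epsilon\le\frac12$ and $0\le\delta\le\frac13$. Define*

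$$\rho=\max\left\{\frac1{\sqrt\kappa},\ \min\left\{\Big(\frac n\kappa\Big)^{1/2},\ \Big(\frac{nE}{\kappa D}\Big)^{1/3}\right\}\right\},\qquad \Omega(\delta)=n+\frac{nE}{\log(1+\rho)}. \tag{2}$$

*Then $c\,\Omega(\delta)\le N^*(n,\kappa,\epsilon,\delta)\le C\,\Omega(\delta)$.*

All proofs are in the appendix. For badly conditioned problems, $\kappa\ge n$, there are three regimes.

| Confidence level | Optimal total complexity |
|---|---|
| $D\le\sqrt{\kappa/n}\,E$ | $\Theta(\sqrt{n\kappa}\,E)$ |
| $\sqrt{\kappa/n}\,E\le D\le n\sqrt\kappa\,E$ | $\Theta((n^2\kappa E^2D)^{1/3})$ |
| $D\ge n\sqrt\kappa\,E$ | $\Theta(n\sqrt\kappa\,E)$ |

The Markov bound is already as large as the deterministic bound at $D=\sqrt nE$. If $\kappa\ge n^2$, Theorem 1 shows that this much confidence is free, which improves both bounds by a factor $\sqrt n$. If $\kappa=n$, the cube-root regime starts as soon as $\delta\le\epsilon$.

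We now turn to interpolation by a coin. A method has a *fixed sampling* if it has the following form.

- It first queries all components at $x^0$, at cost $n$.
- In each later round, a nonempty set $S\subseteq[n]$ is drawn independently from a fixed distribution. The method chooses up to three points and queries all $i\in S$ at these points, at cost $|S|$.
- It stops before its total cost exceeds its budget $N$.

The distribution may depend on $n,\kappa,\epsilon,\delta$, and the points may depend on $S$ and on the whole past. This covers the samplings of SAGA, minibatch SAGA, GD, SAGD, and loopless SVRG and Katyusha [11].

**Theorem 2.** *Let $\kappa\ge n\ge2$, $\epsilon\le10^{-3}$ and $\delta\le\frac13$. If a method with a fixed sampling is $\epsilon$-accurate with probability at least $1-\delta$ on every instance, then*

$$N\ge c\,n\min\Big\{\frac{D}{\log n},\ \sqrt\kappa\,E\Big\}.$$

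At $D=\sqrt\kappa E\log n$, all such methods are as slow as AGD. The optimal complexity there is smaller by a factor of order $(n/\log n)^{1/3}$.

## 3 Verified interpolation of SAGA and gradient descent

As in SAGD, our method uses full passes to reset the table of gradients. It also uses them to check the preceding stochastic steps. For this purpose the table stores a tangent plane $\ell_i\le f_i$ for each component.

The method has one free parameter $m$, which sets the reliability of an epoch. Let $C_0=5\cdot10^4$, $C_1=64C_0^2$ and $6\le m\le n/(9C_1)$. Set

$$\sigma=\min\Big\{\frac13,\Big(\frac{C_1m\kappa}n\Big)^{1/3}\Big\},\quad \lambda=\frac{C_1mL}{n\sigma^2},\quad \alpha=\frac{\sigma}{8C_0mL},\quad \bar k=\Big\lceil8\sqrt{\lambda/\mu}\Big\rceil. \tag{3}$$

---

**Algorithm 1: Verified interpolation**

*Initialization:* $w=v=x^0$, $k=1$, $A=\sigma$. Query all components at $w$.

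Repeat the following *epoch*, with $a=k/4$ and $y=(Aw+av)/(A+a)$.

**(i) Shuffled pass.** Draw a uniform permutation $\pi$ of $[n]$ and set $x_1=y$. For $t=1,\dots,n$ and $i=\pi(t)$, set

$$J_i=\nabla f_i(x_t),\qquad \ell_i(\cdot)=f_i(x_t)+\langle J_i,\cdot-x_t\rangle,$$
$$x_{t+1}=x_t-\alpha\big[J_i-\nabla f_i(w)+\nabla f(w)+\lambda(x_t-y)\big].$$

Let $\ell=\frac1n\sum_i\ell_i$ and $g=\frac1n\sum_iJ_i$.

**(ii) SAGA steps with the table frozen.** Set $u_1=y$. For $t=1,\dots,n$, draw $i_t\in[n]$ uniformly and independently, and set

$$u_{t+1}=u_t-\alpha\big[\nabla f_{i_t}(u_t)-J_{i_t}+g+\lambda(u_t-y)\big].$$

**(iii) Full pass.** Query all components at $\bar u=\frac1n\sum_{t=1}^nu_t$. *Accept* the epoch if $G(\bar u)\le\sigma H$, where

$$G(x)=f(x)-\ell(x)+\frac\lambda2\Big\|x-y+\frac g\lambda\Big\|^2,\qquad H=f(w)-\ell(w)+\frac{\|g\|^2}{2\lambda}.$$

If the epoch is accepted, set $(w,v,A,k)\leftarrow(\bar u,\ v-ag/\lambda,\ A+a,\ k+1)$. If now $k>\bar k$, restart by setting $(v,A,k)\leftarrow(w,\sigma,1)$. A rejected epoch is discarded.

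---

The answers at $w$ are stored, so an epoch costs $3n$ queries.

**Theorem 3 (Convergence of Algorithm 1).** *Let $\epsilon\le\frac12$. There is an integer*

$$K_m\le C\left(1+\frac{E}{\log\big(1+\sqrt{n/(m\kappa)}\big)}\right)$$

*such that, on every run, $w$ is $\epsilon$-accurate after $K_m$ accepted epochs. For each integer $K\ge K_m$, the probability that this takes more than $2K$ epochs is at most $e^{-mK/2}$.*

This explains the cube root. For $\kappa\ge n$ the method needs $K\approx\sqrt{m\kappa/n}\,E$ epochs, and their confidence exponents add up to $D\approx mK$. Eliminating $m$ gives $K^3\approx\kappa E^2D/n$.

Several ingredients come from earlier work. The outer loop is an accelerated proximal point method with a relative error test, as in Monteiro and Svaiter [12] and Catalyst [13]. Allowing an error proportional to a Bregman-type gap at $w$ follows RECAPP [14], whose criterion holds in expectation. Tables of lower models appear in MISO [15], and SVRG without replacement in [16]. The analysis of (ii) uses the self-bounding property of nonnegative smooth losses [17]. What is new is a computable test that $O(n)$ queries pass with probability $1-4e^{-m}$ when $\lambda\approx mL/n$.

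## 4 Theoretical analysis

The first lemma shows that an accepted epoch always makes progress.

**Lemma 1.** *Let $\Psi=A(f(w)-f^*)+\frac\lambda2\|v-x^*\|^2$. If $\sigma(A+a)\le\min\{A,\ A+a-a^2\}$, then the update made on acceptance, before any restart, does not increase $\Psi$.*

To bound the probability of rejection, we need a sub-Gaussian estimate that uses only the second moment of the errors in the table. Independent sampling does not provide one, because it can draw the same large error many times. A shuffled pass does.

**Lemma 2.** *Let $\xi_1,\dots,\xi_n\in\mathbb R^d$ satisfy $\sum_i\xi_i=0$ and $\sum_i\|\xi_i\|^2\le B^2$. Let $\pi$ be a uniform permutation, and let $h_t$ be a function of $\pi(1),\dots,\pi(t-1)$ with $\|h_t\|\le1$. For $m\ge1$,*

$$\mathbb P\Big(\max_{T\le n}\sum_{t\le T}\langle\xi_{\pi(t)},h_t\rangle>23\sqrt m\,B\Big)\le2e^{-m}.$$

**Lemma 3.** *Let $m\ge1$ and $0<\sigma\le\frac13$. Define $\lambda,\alpha$ by (3), and suppose that $\lambda\le L$. For any $w,y$, an epoch is rejected with probability at most $4e^{-m}$. This does not require strong convexity.*

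For the lower bounds we use a chain whose links are hidden among the components. Woodworth and Srebro [7] hide each link in half of the components to defeat deterministic methods, and use random rotations and flattened links against randomized ones. We combine these devices and hide each link in $m$ components.

Fix integers $m\in[n]$ and $k\ge0$, and define $\theta\in(0,1)$ by $(1-\theta)^2/\theta=20n/(m\kappa)$. Since $\theta^{-1/2}\le1+5\sqrt{n/(m\kappa)}$,

$$20k\log\big(1+\sqrt{n/(m\kappa)}\big)<E\quad\Longrightarrow\quad\theta^{2k}>\epsilon. \tag{4}$$

Let $S_0\subseteq[n]$ be a singleton, and let $S_1,\dots,S_{k+1}\subseteq[n]$ have size $m$. Independently of these sets, let $v_1,\dots,v_{k+1}$ be a uniformly random orthonormal family in $\mathbb R^d$. Put $b_j=v_j-v_{j+1}$ for $j\le k$ and $b_{k+1}=\sqrt{1-\theta}\,v_{k+1}$. Take $x^0=0$ and

$$f_i(x)=\frac{5\mu}8\|x\|^2-n\mathbf 1_{i\in S_0}\langle v_1,x\rangle+\frac L{32}\sum_{j=1}^{k+1}\mathbf 1_{i\in S_j}\Big(|\langle b_j,x\rangle|-\eta\sqrt{1+\|x\|^2}\Big)_+^2. \tag{5}$$

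Consider a method that submits its queries in rounds; in Theorem 1 a round is a single query. Its *truncated run* is defined as follows. The run starts at *level* $0$. At level $j$, queries are answered after deleting from (5) all summands with index greater than $j$. If $j\le k$ and the round contains an index in $S_j$, the level then rises to $j+1$.

**Lemma 4.** *Let $\kappa\ge2$ and $\theta^{2k}>\epsilon$. For small enough $\eta>0$, independent of $d$, every $f_i$ in (5) is $L$-smooth and $\mu$-strongly convex. Moreover, uniformly over methods with a given query budget,*

$$\mathbb P(\text{output is not }\epsilon\text{-accurate})\ge\mathbb P(\text{truncated run ends at level}\le k)-o(1)\quad\text{as }d\to\infty.$$

These lemmas yield Theorems 1–3 and the following extensions.

**Theorem 4.** *(a) There is one method, which is not given $\delta$, such that for every $\delta\in[0,\frac13]$ its best point after $C\,\Omega(\delta)$ queries is $\epsilon$-accurate with probability at least $1-\delta$.*

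*(b) Drop strong convexity, assume $\|x^0-x^*\|\le R$, and require $f(x)-f^*\le\epsilon$. If $\kappa:=LR^2/(4\epsilon)\ge4n\log^2n$, then for $n\ge2$ and $\delta\le\frac13$ the optimal complexity is*

$$\Theta\big(\min\{\sqrt{n\kappa}+(n^2\kappa D)^{1/3},\ n\sqrt\kappa\}\big).$$

**Discussion.** Let $\kappa\ge n$, and let $T$ be the number of queries that the method in (a) needs to become $\epsilon$-accurate. Then $T\le Cn\sqrt\kappa E$ on every run, and

$$\mathbb P(T>N)\le\exp\Big(-\frac{cN^3}{n^2\kappa E^2}\Big)\qquad\text{for }N\ge C\sqrt{n\kappa}\,E.$$

So a single method is optimal on average, in the worst case, and at every confidence level in between.

## 5 Conclusion

We have characterized the complexity of smooth, strongly convex finite sums at every confidence level. Scheduled full passes that verify the stochastic steps attain it, and no fixed sampling does. The results concern orders of growth: our constants are large, and we make no claim about practical speed. Algorithm 1 uses function values and $O(nd)$ memory, and the lower bounds use high dimension. We do not know whether these requirements can be removed.

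## References

[1] A. Bibi, A. Sailanbayev, B. Ghanem, R. M. Gower, and P. Richtárik, "Improving SAGA via a probabilistic interpolation with gradient descent," arXiv:1806.05633, 2018.

[2] A. Defazio, F. Bach, and S. Lacoste-Julien, "SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives," *NeurIPS*, 2014.

[3] R. Johnson and T. Zhang, "Accelerating stochastic gradient descent using predictive variance reduction," *NeurIPS*, 2013.

[4] R. M. Gower, P. Richtárik, and F. Bach, "Stochastic quasi-gradient methods: Variance reduction via Jacobian sketching," arXiv:1805.02632, 2018.

[5] Z. Allen-Zhu, "Katyusha: The first direct acceleration of stochastic gradient methods," *STOC*, 2017.

[6] G. Lan and Y. Zhou, "An optimal randomized incremental gradient method," *Mathematical Programming*, 2018.

[7] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," *NeurIPS*, 2016.

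[8] R. Hannah, Y. Liu, D. O'Connor, and W. Yin, "Breaking the span assumption yields fast finite-sum minimization," *NeurIPS*, 2018.

[9] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[10] F. Zhu, R. W. Heath Jr., and A. Mitra, "A short and unified convergence analysis of the SAG, SAGA, and IAG algorithms," arXiv:2602.05304, 2026.

[11] D. Kovalev, S. Horváth, and P. Richtárik, "Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop," *ALT*, 2020.

[12] R. D. C. Monteiro and B. F. Svaiter, "An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods," *SIAM J. Optimization*, 2013.

[13] H. Lin, J. Mairal, and Z. Harchaoui, "A universal catalyst for first-order optimization," *NeurIPS*, 2015.

[14] Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford, "RECAPP: Crafting a more efficient catalyst for convex optimization," *ICML*, 2022.

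[15] J. Mairal, "Incremental majorization-minimization optimization with application to large-scale machine learning," *SIAM J. Optimization*, 2015.

[16] O. Shamir, "Without-replacement sampling for stochastic gradient methods," *NeurIPS*, 2016.

[17] N. Srebro, K. Sridharan, and A. Tewari, "Smoothness, low noise and fast rates," *NeurIPS*, 2010.

---

## Appendix

We use the following facts from [9].

- A convex $L$-smooth $h$ satisfies $\|\nabla h(x)-\nabla h(x')\|^2\le L\langle\nabla h(x)-\nabla h(x'),x-x'\rangle$. If also $h\ge0$, then $\|\nabla h\|^2\le2Lh$.
- After $j$ full gradients, AGD has error at most $2(1-\kappa^{-1/2})^j(f(x^0)-f^*)$. Without strong convexity, its error is at most $4LR^2/j^2$.

### A Proof of Theorem 1

Note that $\kappa^{-1/2}\le\rho\le(n/\kappa)^{1/2}$.

**Upper bound.** Let $m=6n/(\kappa\rho^2)\ge6$. If $m>n/(9C_1)$, then $\rho\le C\kappa^{-1/2}$. In that case AGD uses $O(n\sqrt\kappa E)=O(nE/\rho)=O(\Omega(\delta))$ queries.

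Otherwise $\rho>\kappa^{-1/2}$, so $\rho^3\le nE/(\kappa D)$ and

$$\frac Dm\le\frac E{6\rho}\le\frac E{\log(1+\rho)}.$$

By concavity, $\log(1+\rho/\sqrt6)\ge\log(1+\rho)/\sqrt6$, so $K_m=O(\Omega(\delta)/n)$. Apply Theorem 3 with $K=\max\{K_m,\lceil2D/m\rceil\}$. This uses at most $n+6nK=O(\Omega(\delta))$ queries and fails with probability at most $\delta$.

**Lower bound.** Choose the sets $S_j$ independently and uniformly. It suffices to show that the failure probability on this random instance exceeds $\delta$, since the same then holds for some fixed instance.

In the truncated run, let $T_j$ be the number of queries made at level $j$, with $T_j=\infty$ if level $j+1$ is never reached. A run with budget $N$ ends at level at most $k$ whenever $T_0+\dots+T_k>N$.

Condition on the method's randomness, on the vectors $v_l$, and on $S_0,\dots,S_{j-1}$. This determines $T_0,\dots,T_{j-1}$. It also determines the sequence of indices queried at level $j$ for as long as they miss $S_j$. So the conditional probability that $T_j>u$ is at least the probability that $S_j$ misses $\lfloor u\rfloor$ given indices. Assuming $\theta^{2k}>\epsilon$, Lemma 4 now gives two bounds.

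- **Case $m=1$.** Each $T_j$ conditionally dominates a uniform variable on $[0,n]$. By symmetry, their sum exceeds $n(k+1)/2$ with probability at least $\frac12>\delta$. Hence $N^*>n(k+1)/2$. Taking $k=0$ shows that always $N^*>n/2$.
- **Case $m\le n/4$.** We have $T_j>n/4$ with conditional probability at least $(2/3)^m\ge e^{-m/2}$. So the sum exceeds $nk/4$ with probability at least $e^{-mk/2}$. Hence $N^*>nk/4$ if $mk\le D$.

Now choose

$$m=\max\Big\{1,\Big\lfloor\frac n{4\kappa\rho^2(1+\rho)}\Big\rfloor\Big\},\qquad k=\Big\lfloor\frac E{61\log(1+\rho)}\Big\rfloor.$$

Then $n/(m\kappa)\le8\rho^2(1+\rho)$, so $1+\sqrt{n/(m\kappa)}\le(1+\rho)^3$. By (4), $\theta^{2k}>\epsilon$.

If $m=1$, the first case proves the theorem. If $m\ge2$, then $m\le n/4$ and $\rho<(n/\kappa)^{1/2}$. The latter forces $\rho^3\ge nE/(\kappa D)$. Using $\log(1+\rho)\ge\rho/(1+\rho)$, we get $mk\le nE/(244\kappa\rho^3)\le D$. Therefore $N^*>\max\{n/2,\ nk/4\}\ge c\,\Omega(\delta)$. ∎

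### B Proof of Theorem 2

Let $N'=N-n\ge0$ be the budget left after the initial pass. That pass brings the truncated run to level $1$. Call a set *large* if $|S|>n/2$, and let $q$ be the probability of drawing a large set.

**Case I: $q\ge1/n$.** Use (5) with $m=n$ and $k=\lfloor\sqrt\kappa E/21\rfloor$, which satisfy the hypothesis of (4). Let $T=\lfloor2N'/n\rfloor+1$. With probability at least $n^{-T}$, the first $T$ sets are all large. Then at most $T-1$ rounds fit in the budget, so the final level is at most $T$.

By Lemma 4, either $T\ge k+1$ or $n^{-T}\le\delta$. Since $N\ge nT/2$, the claim follows.

**Case II: $q<1/n$.** Put $\psi_i=\mathbb E[\mathbf 1_{i\notin S}\mathbf 1_{|S|\le n/2}\,e^{4|S|/n}]$. Since $1-x\ge e^{-2x}$ on $[0,\frac12]$,

$$\frac1n\sum_i\psi_i=\mathbb E\Big[\mathbf 1_{|S|\le n/2}\Big(1-\frac{|S|}n\Big)e^{4|S|/n}\Big]\ge\Big(1-\frac1n\Big)e^{2/n}\ge1.$$

Fix $i$ with $\psi_i\ge1$. Consider the sets drawn up to and including the first one that takes their total size above $b$. Let $P(b)$ be the probability that none of them is large or contains $i$, with $P(b)=1$ for $b<0$.

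We claim that $P(b)\ge e^{-4b/n-2}$ for all integers $b\ge-n/2$. This is clear for $b<0$. For $b\ge0$, induction gives

$$P(b)=\mathbb E\big[\mathbf 1_{i\notin S}\mathbf 1_{|S|\le n/2}\,P(b-|S|)\big]\ge e^{-4b/n-2}\psi_i\ge e^{-4b/n-2}.$$

Use (5) with $m=k=1$ and $S_1=\{i\}$. Since $\kappa\ge n$, we have $\theta>1/22$, and so $\theta^2>\epsilon$. The truncated run stays at level $1$ with probability at least $P(N')$. Lemma 4 gives $e^{-4N'/n-2}\le\delta$, and hence $N\ge nD/4$. ∎

### C Proof of Theorem 3

Put $\chi=C_1m\kappa/n$. Then $\lambda/\mu=\max\{9\chi,\chi^{1/3}\}\ge\sigma$. Also $\lambda\le L$, because either $\lambda=9C_1mL/n$ or $\lambda\le\mu/3$.

Call the epochs between two restarts a *cycle*. After $k$ acceptances in a cycle, the weight is $A_k=\sigma+k(k+1)/8$. We have $(k/4)^2\le A_k/2$, $A_1\le1$, and $A_k\le3A_{k-1}$ for $k\ge2$. So the condition of Lemma 1 always holds.

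A cycle started at $w_0$ has initial potential at most $(\sigma+\lambda/\mu)(f(w_0)-f^*)$. It therefore multiplies the error by at most

$$\frac{\sigma+\lambda/\mu}{A_{\bar k}}\le\frac{16\lambda}{\mu\bar k^2}\le\frac1\Gamma,\qquad \Gamma:=\max\Big\{4,\frac\mu{16\lambda}\Big\}.$$

Take $K_m=\bar k\lceil E/\log\Gamma\rceil$, and write $t=\sqrt{n/(m\kappa)}$.

- If $t\le1$, then $\bar k\le C/t$, so $K_m\le CE/t$.
- If $t\ge1$, then $\lambda/\mu\le9C_1t^{-2/3}$, so $\bar k\le C$ and $\log\Gamma\ge c\log(1+t)$.

Both cases give the stated bound on $K_m$.

If more than $2K$ epochs are needed, then at least $K$ of the first $2K$ are rejected. Lemma 3 applies to each epoch conditionally on the past. So this event has probability at most $\binom{2K}K(4e^{-m})^K\le(16e^{-m})^K\le e^{-mK/2}$, as $m\ge6$. ∎

### D Proof of Theorem 4

**(a)** The function $\Omega$ is continuous and nonincreasing on $[0,\frac13]$. For $j\ge0$, let $\delta_j$ be the smallest $\delta$ with $\Omega(\delta)\le2^j\Omega(\frac13)$. Run the method of Appendix A from $x^0$ for $\delta_0,\delta_1,\dots$ in turn. Evaluate $f$ at each output and keep the best.

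Given $\delta$, take the first $j$ with $\delta_j\le\delta$. Then $2^j\Omega(\frac13)\le2\Omega(\delta)$. So run $j$ ends within $C\,\Omega(\delta)$ queries in total, and it fails with probability at most $\delta$.

**(b)** Define $\rho$ by (2) with $E=\log2$. The claimed complexity is $\Theta(n/\rho)$.

For the lower bound, use the instances of Appendix A with $\mu=4\epsilon/R^2$ and relative accuracy $\frac12$. Their averages $f$ agree up to rotation. Hence one common rescaling $f_i\mapsto\gamma^2f_i(\cdot/\gamma)$ makes $f(0)-f^*=2\epsilon$ for all of them. Strong convexity then gives $\|x^*\|\le R$.

For the upper bound, let $m=6n/(\kappa\rho^2)$. If $m>n/(9C_1)$, use AGD. Otherwise run Algorithm 1 with $\sigma=\frac13$, no restarts, and the following warm-up. Start from $A=3^{-j-1}$, where $j=\lceil\log_3n\rceil$, and use $a=2A$ for the first $j$ acceptances. These steps satisfy the condition of Lemma 1 and bring $A$ to $\sigma$. Then continue from $k=1$.

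The initial potential is at most $LR^2/(6n)+\lambda R^2/2\le\lambda R^2$. After $j+k$ acceptances the error is thus at most $8\lambda R^2/k^2$. So $O(\log n+\sqrt{m\kappa/n})=O(1/\rho)$ acceptances suffice. As in Appendix A, $D/m=O(1/\rho)$. The count of rejections in Appendix C completes the proof. ∎

### E Proof of Lemma 1

Expanding the square in $G$ gives

$$f(x)+\frac\lambda2\|x-y\|^2=G(x)+\ell(y)-\frac{\|g\|^2}{2\lambda}. \tag{6}$$

Let $A'=A+a$. Since $\ell$ is affine with slope $g$, the change in $\Psi$ equals

$$A'f(\bar u)-Af(w)-af^*+a\ell(x^*)-a\ell(v)+\frac{a^2\|g\|^2}{2\lambda}.$$

Use $\ell(x^*)\le f^*$, the identity $a\ell(v)=A'\ell(y)-A\ell(w)$, and (6) at $\bar u$. The change is then at most

$$A'G(\bar u)-A\big(f(w)-\ell(w)\big)-(A'-a^2)\frac{\|g\|^2}{2\lambda}\le A'\big(G(\bar u)-\sigma H\big)\le0.\qquad∎$$

### F Proof of Lemma 2

The case $B=0$ is trivial. Otherwise rescale so that $B^2=m$. The threshold becomes $23m$.

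**Truncation.** The vectors with $\|\xi_i\|>\frac18$ have total norm at most $8m$. Replace them by zero and subtract the new mean from every vector. The resulting vectors $\zeta_i$ satisfy

$$\sum_i\zeta_i=0,\qquad\|\zeta_i\|\le\tfrac14,\qquad\sum_i\|\zeta_i\|^2\le m,\qquad\sum_i\|\xi_i-\zeta_i\|\le16m.$$

It remains to prove the bound $7m$ for the $\zeta_i$.

**A supermartingale.** For $I\subseteq[n]$, let $W(I)=\|\sum_{i\in I}\zeta_i\|+\sum_{i\in I}\|\zeta_i\|^2$. Let $I_t$ be the set of indices not drawn before time $t$, and put $Y=\sum_{t=1}^nW(I_t)/|I_t|$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the process

$$\exp\sum_{t\le T}\Big(\langle\zeta_{\pi(t)},h_t\rangle-\frac{W(I_t)}{|I_t|}\Big)$$

is a supermartingale. By Ville's inequality, all partial sums of $\langle\zeta_{\pi(t)},h_t\rangle$ are at most $Y+m$, except with probability $e^{-m}$.

**The compensator.** Generate $\pi$ by sorting independent standard exponential variables $\omega_1,\dots,\omega_n$, and put

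$$Z=\int_0^\infty W(\{i:\omega_i>u\})\,du.$$

The $t$-th spacing of the sorted variables is independent of $\pi$ and has mean $1/|I_t|$. Hence $Y=\mathbb E[Z\mid\pi]$, and $\mathbb Ee^Y\le\mathbb Ee^Z$ by Jensen's inequality.

Because $\sum_i\zeta_i=0$, we have $\mathbb E\|\sum_i\zeta_i\mathbf 1_{\omega_i>u}\|^2\le me^{-u}$. Thus $\mathbb EZ\le2\sqrt m+m\le3m$.

As a function of $\omega_i$, $Z$ is Lipschitz with constant $\beta_i=\|\zeta_i\|+\|\zeta_i\|^2\le\frac54\|\zeta_i\|\le\frac5{16}$. Let $M_i$ be the $i$-th increment of its Doob martingale, and let $\omega_i'$ be an independent copy of $\omega_i$. Symmetrization gives

$$\mathbb E[e^{M_i}\mid\omega_1,\dots,\omega_{i-1}]\le\mathbb E\cosh\big(\beta_i(\omega_i-\omega_i')\big)=\frac1{1-\beta_i^2}\le e^{2\|\zeta_i\|^2}.$$

So $\mathbb Ee^Y\le e^{5m}$, and $\mathbb P(Y>6m)\le e^{-m}$. ∎

### G Proof of Lemma 3

Let $p$ minimize $f(x)+\frac\lambda2\|x-y\|^2$, so that $\nabla f(p)=\lambda(y-p)$. By (6), $p$ also minimizes $G$. Put

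$$\Delta=\frac1{nL}\sum_i\|\nabla f_i(w)-\nabla f_i(p)\|^2+\lambda\|y-p\|^2,\qquad r^2=\frac\Delta\lambda,\qquad s=\frac\sigma{8C_0},\qquad z=y-\frac g\lambda.$$

Then $s\le\frac14$, $s^2=mL/(n\lambda)$, and $\alpha=s/(mL)=1/(sn\lambda)\le1/(4L)$. If $\Delta=0$, all iterates equal $p$ and $G(\bar u)=0$, so the epoch is accepted. Assume $\Delta>0$.

**Step 1: the shuffled pass.** Let $e_t=x_t-p$. The direction at time $t$ is $\phi_t+\xi_{\pi(t)}$, where

$$\phi_t=\nabla f_{\pi(t)}(x_t)-\nabla f_{\pi(t)}(p)+\lambda e_t,\qquad \xi_i=\nabla f_i(p)-\nabla f_i(w)+\nabla f(w)-\nabla f(p).$$

The $\xi_i$ sum to zero, and $\sum_i\|\xi_i\|^2\le B^2:=nL\Delta$. Note that $\alpha\sqrt mB=r$. Convexity and smoothness give

$$\langle\phi_t,e_t\rangle\ge(f_{\pi(t)}-\ell_{\pi(t)})(p)+\lambda\|e_t\|^2,\qquad\|\phi_t\|^2\le2L\langle\phi_t,e_t\rangle. \tag{7}$$

Expanding $\|e_{t+1}\|^2$ and using $4L\alpha\le1$, we obtain

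$$\|e_{t+1}\|^2\le\|e_t\|^2-\alpha\langle\phi_t,e_t\rangle-2\alpha\langle\xi_{\pi(t)},e_t\rangle+2\alpha^2\|\xi_{\pi(t)}\|^2.$$

Apply Lemma 2 with $h_t=-e_t/(50r)$ if $\|e_t\|\le50r$, and $h_t=0$ otherwise. We have $\|e_1\|\le r$. Outside an event of probability $2e^{-m}$, induction on $T\le n$ gives

$$\|e_{T+1}\|^2+\alpha\sum_{t\le T}\langle\phi_t,e_t\rangle\le r^2+2\cdot23\cdot50\,r^2+2r^2\le(50r)^2. \tag{8}$$

Every index is used exactly once, so the correction terms cancel when the $n$ updates are summed. With $\bar e=\frac1n\sum_{t\le n}e_t$, this yields

$$p-z=\frac{g-\nabla f(p)}\lambda=s(e_1-e_{n+1})-\bar e.$$

Hence $\|p-z\|\le63r$ and $\frac\lambda2\|p-z\|^2\le51^2s^2\Delta+\frac\lambda n\sum_t\|e_t\|^2$. By (7) and (8),

$$G(p)\le\frac1n\sum_t\langle\phi_t,e_t\rangle+51^2s^2\Delta\le3200\,s\Delta. \tag{9}$$

**Step 2: the SAGA steps.** Condition on a shuffled pass for which (8) holds. Let $G_i(x)=f_i(x)-\ell_i(x)+\frac\lambda2\|x-z\|^2$. These functions are convex, nonnegative and $2L$-smooth, and their average is $G$. By Step 1,

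$$G_i(x)\le L(\|x-p\|+63r)^2. \tag{10}$$

The update in (ii) is $u_{t+1}=u_t-\alpha\nabla G_{i_t}(u_t)$. Convexity and $\|\nabla G_i\|^2\le4LG_i$ give

$$\|u_{t+1}-p\|^2\le\|u_t-p\|^2-\alpha G_{i_t}(u_t)+2\alpha G_{i_t}(p). \tag{11}$$

For adapted variables $X_t\in[0,M]$ with conditional means $\bar X_t$, each of the bounds

$$\sum_tX_t\le2\sum_t\bar X_t+Mm,\qquad\sum_t\bar X_t\le2\sum_tX_t+2Mm$$

fails with probability at most $e^{-m}$. They follow from the exponential Markov inequality, using $e^x\le1+2x$ and $e^{-x}\le1-x/2$ on $[0,1]$.

Apply the first bound to $X_t=G_{i_t}(p)$. By (9), (10) and $mLr^2=ns^2\Delta$, we get $\sum_tG_{i_t}(p)\le7400\,ns\Delta$. Since $\alpha ns\Delta=r^2$, summing (11) shows that for all $T\le n$,

$$\|u_{T+1}-p\|^2+\alpha\sum_{t\le T}G_{i_t}(u_t)\le(122r)^2.$$

Apply the second bound to $X_t=G_{i_t}(u_t)\mathbf 1_{\|u_t-p\|\le122r}$, with $M=L(185r)^2$. When both bounds hold, every indicator equals one. Therefore

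$$G(\bar u)\le\frac1n\sum_tG(u_t)\le(2\cdot122^2+2\cdot185^2s)\,s\Delta\le C_0s\Delta=\frac\sigma8\Delta. \tag{12}$$

In total, (12) fails with probability at most $4e^{-m}$.

**Step 3: the test.** Since $f_i-\ell_i\ge0$, we have $\|\nabla f_i(x)-J_i\|^2\le2L(f_i-\ell_i)(x)$ for every $x$. Use this at $w$ and at $p$, together with $\|y-p\|^2\le2\|g\|^2/\lambda^2+2\|p-z\|^2$. We obtain

$$\Delta\le4H+4G(p)\le4H+4G(\bar u).$$

With (12), this gives $G(\bar u)\le\frac\sigma2(H+G(\bar u))$, and so $G(\bar u)\le\sigma H$. ∎

### H Proof of Lemma 4

**Regularity.** Let $\eta\le1$, $\psi(x)=\sqrt{1+\|x\|^2}$ and $h_j=\frac12(|\langle b_j,\cdot\rangle|-\eta\psi)_+^2$. The gradient of $h_j$ is locally Lipschitz. Where $h_j>0$, its Hessian is

$$(\pm b_j-\eta\nabla\psi)(\pm b_j-\eta\nabla\psi)^\top-\eta\big(|\langle b_j,x\rangle|-\eta\psi\big)\nabla^2\psi.$$

Since $\|b_j\|\le\sqrt2$, $\|\nabla\psi\|\le1$ and $\|\nabla^2\psi\|\le1/\psi$, we have $-6\eta I\preceq\nabla^2h_j\preceq b_jb_j^\top+6\eta I$ almost everywhere. Also $\sum_jb_jb_j^\top\preceq4I$ and $\frac54\mu+\frac L4\le\frac78L$. So for small $\eta$ each $f_i$ is $\mu$-strongly convex and $L$-smooth.

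**The last direction is needed.** Let $Q$ be the average of the functions (5) when $\eta=0$. With $\gamma=mL/(16n)$,

$$Q(x)=\frac{5\mu}8\|x\|^2-\langle v_1,x\rangle+\frac\gamma2\sum_j\langle b_j,x\rangle^2.$$

Put $\beta=\frac54\mu+\gamma(1-\theta)$. The definition of $\theta$ says that $\frac54\mu=\gamma(1-\theta)^2/\theta$. So the minimizer of $Q$ is $\beta^{-1}\sum_j\theta^{j-1}v_j$, and $Q^*=-1/(2\beta)$. Since $\nabla^2Q\succeq\beta v_{k+1}v_{k+1}^\top$, every $x'\perp v_{k+1}$ satisfies

$$Q(x')\ge Q^*+\frac{\theta^{2k}}{2\beta}=(1-\theta^{2k})Q^*>(1-\epsilon)Q^*. \tag{13}$$

Suppose that $|\langle v_{k+1},x\rangle|\le\eta\|x\|/2$, and let $x'$ be the projection of $x$ onto $v_{k+1}^\perp$. Then $|f(x)-Q(x')|\le C'\eta(1+\|x'\|^2)$, where $C'$ does not depend on $d$, $\eta$ or $x$. Use (13) for bounded $x'$, and $Q(x')\ge\frac\mu2\|x'\|^2-\|x'\|$ for large $x'$. For small $\eta$, it follows that $f(x)>(1-\epsilon)Q^*$ for all such $x$.

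Finally, $f\le Q$ gives $f^*\le Q^*$, and $f(0)=0$. So no such $x$ is $\epsilon$-accurate.

**The truncated run is faithful.** Let $M$ bound the number of queries, and fix $j\le k$. In the truncated run, an answer involves only $v_1,\dots,v_j$ unless the level after its round exceeds $j$. Hence all points submitted at level $j$, including the output if the run ends there, are determined by the method's randomness, the sets, and $v_1,\dots,v_j$.

Conditionally on these data, each $v_l$ with $l>j$ is uniform on the unit sphere of a subspace of dimension $d-j$. For each such point $x$, Markov's inequality gives

$$\mathbb P\big(|\langle v_l,x\rangle|>\eta\|x\|/2\big)\le\frac4{\eta^2(d-k)}.$$

By a union bound, none of these events occurs, except with probability $4(M+1)(k+1)^2/(\eta^2(d-k))=o(1)$.

If none occurs, every deleted summand vanishes near the corresponding query point, because $|\langle b_l,x\rangle|\le\eta\|x\|<\eta\psi(x)$. The true and truncated runs then coincide. If in addition the final level is at most $k$, the output satisfies $|\langle v_{k+1},x\rangle|\le\eta\|x\|/2$, and so it is not $\epsilon$-accurate. ∎
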